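# How narrow can the special regressor be in semiparametric paired comparisons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Special regressor methods estimate merits from paired comparisons without knowing the noise distribution, but they need a covariate whose support covers the rest of the latent index. We determine how small this support can be. There are $n$ items, each pair is compared $T$ times, and the special regressor is uniform on $(-B,B)$. The merits are drawn from an unknown density that is Lipschitz and bounded away from zero on an interval. Consistency is required at the realized merits, uniformly over symmetric links whose slope is bounded above and below. Up to logarithmic factors, the smallest $B$ that permits consistent estimation is

$$
\max\Big\{n^{-1}T^{-1/2},\ \min\big(n^{-2},\,n^{-1}T^{-1/3},\,T^{-1/2}\big),\ n^{-4}\Big\}.
$$

For $T\le n^2$ no logarithm is lost. In particular, for fixed $T$, consistency is possible if and only if $nB\to\infty$. As $B$ passes below $n^{-2}$, the number of comparisons required jumps by a factor $n^{1+o(1)}$. The main lower bound hides a change of scale in the residues of the merits modulo a small period.

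## 1 Introduction

Paired-comparison models assign a merit to each item and express a winning probability as a function of a difference of merits. In the model of Bradley and Terry (1952) this function, the link, is logistic. When the link is unknown, the merits have no natural unit. A covariate whose coefficient is normalized to one supplies a unit, as when playing strength is measured in points of handicap.

Song, Qu, Yan and Chen (2026) develop this approach. With a single covariate, their model is

$$
\mathbb P(a_{ijt}=1\mid X_{ijt},\theta)=F(\theta_i-\theta_j+X_{ijt}),
\tag{1.1}
$$

where $a_{ijt}$ indicates that item $i$ wins its $t$th comparison with item $j$, and $F$ is an unknown symmetric distribution function. They prove consistency and asymptotic normality as the number of items grows. Their Condition 2 requires the support $(-B,B)$ of the special regressor $X_{ijt}$ to contain every possible value of the remaining index, including the noise. The covariate must therefore be able to overturn any result. They ask whether their conditions can be relaxed.

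In this study, we find how far the support can be reduced before consistency is lost. We take a uniform regressor and links whose slope is bounded above and below. If the guarantee must cover every merit vector, then $B$ cannot tend to zero (Corollary 1). The answer changes if a vanishing fraction of merit vectors may be excluded, as measured by a regular sampling density. The critical width is then as follows (Theorem 1).

| Comparisons per pair | Critical width |
|---|---|
| $1\le T\le n^2$ | $n^{-1}T^{-1/2}$ |
| $n^2\le T\le n^3$ | $n^{-2}$ |
| $n^3\le T\le n^6$ | $n^{-1}T^{-1/3}$ |
| $n^6\le T\le n^8$ | $T^{-1/2}$ |
| $T\ge n^8$ | $n^{-4}$ |

The first row is exact and contains the fixed-$T$ regime of Song et al. The other rows hold up to powers of $\log n$. The second row is a plateau: multiplying the data by $n$ does not reduce the width needed, although still more data do.

### 1.1 Literature review

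The special regressor method is due to Lewbel (1998, 2000). Candelaria (2020) and Qu et al. (2026) applied it to network formation. For independent observations, Magnac and Maurin (2007) examined the restrictions imposed by large support, and Khan and Tamer (2010) showed that identification through the tails can lead to slow rates. Gao (2020) identified fixed effects and an unknown link, up to location and scale, in an infinite network. These results do not give the width needed with $n$ items.

Shah et al. (2016) obtained minimax rates for paired comparisons with a known link. Oliveira, Ailon and Davidov (2018) and Yamasaki (2026) estimate the link together with the merits. Ellenberg and Jain (2019) studied the recovery of points on a line, up to scale, from comparisons of distances, and connected it with additive combinatorics. The obstacle in our problem is the scale itself. We know of no earlier result on the critical width.

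Several ingredients of our proofs have earlier sources.

- The first estimator integrates a ratio of derivatives, as in Horowitz (1996). The third uses pairwise tests in the manner of Le Cam (1973) and Birgé (1983).
- Proposition 1 in the supplement is an approximate, error-tolerant relative of the theorem of Conlon and Gowers (2017) on Freiman homomorphisms of sparse random sets. Like them, we use random restriction to reduce to a small family of functions.
- The proof of that proposition also adapts arguments of Janson (1990), Blum, Luby and Rubinfeld (1993), and Hyers (1941).
- The main lower bound uses moment matching (see Lepski, Nemirovski and Spokoiny, 1999) and a property of sums of uniform variables known from dithered quantization (Gray and Stockham, 1993).

Section 2 gives the model, an obstruction to identification, and three estimators. Section 3 states the results, Section 4 converts them into sample sizes, and Section 5 summarizes. All proofs are in the Supplementary Material below.

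**Notations.** Write $\lambda=\log n$. A *pair* is an ordered pair $e=(i,j)$ of distinct items, with reverse $\bar e=(j,i)$. A *quadruple* is an ordered list $q=(i,j,k,l)$ of distinct items. For $x\in\mathbb R^n$, put

$$
\Delta_e x=x_i-x_j,\qquad L_qx=x_i-x_j-x_k+x_l .
$$

For $x\in\mathbb R^4$ we write simply $Lx$. The symbol $|D|$ denotes cardinality or Lebesgue measure. Unless stated otherwise, positive constants $c,C$ depend only on the constant $A$ below. Limits are as $n\to\infty$, and $T$ and $B$ may depend on $n$.

## 2 Model, Identifiability and Estimation

### 2.1 Semiparametric paired-comparison model

Every two of the $n$ items are compared $T\ge1$ times. Given the merits and covariates, the outcomes $a_{ijt}$ with $i<j$ are independent and follow (1.1). Set $a_{jit}=1-a_{ijt}$ and $X_{jit}=-X_{ijt}$. Fix a known constant $A\ge40$.

**Condition 1.** The variables $X_{ijt}$, $i<j$, are independent and uniform on $(-B,B)$, and are independent of the merits. The number $B\in(0,1]$, which we call the width, is known.

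**Condition 2.** The link belongs to the class $\mathcal F$ of continuous distribution functions such that $F(u)+F(-u)=1$ and

$$
A^{-1}(v-u)\le F(v)-F(u)\le A(v-u)\qquad(-3\le u<v\le3).
$$

Under these conditions, the support assumption of Song et al. always fails.

Their model also allows a term $Z_{ijt}^\top\eta$. Suppose the $Z_{ijt}$ are i.i.d., symmetric, and independent of the merits and the special regressor. Then this term can be absorbed into the noise. Our upper bounds for the merits apply whenever $\mathbb EF(\cdot+Z^\top\eta)\in\mathcal F$, and our lower bounds apply already at $\eta=0$. We therefore omit it.

### 2.2 Identifiability and Estimation

The comparisons of a pair $e$ depend on $F$ only through its values on the *window* $[\Delta_e\theta-B,\Delta_e\theta+B]$. The next lemma uses the freedom left between windows.

**Lemma 1.** *Let $\vartheta\in[0,2]^n$, let the real numbers $y_e$ satisfy $y_{\bar e}=-y_e$, and put $\delta_e=y_e-\Delta_e\vartheta$. Suppose that*

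$$
|\delta_e-\delta_f|\le\tfrac12\big(|\Delta_e\vartheta-\Delta_f\vartheta|-2B\big)_+
\quad\text{for all pairs }e,f.
\tag{2.1}
$$

*Then some $F\in\mathcal F$ satisfies $F(\Delta_e\vartheta+x)=\frac12+\frac{y_e+x}{20}$ for all $e$ and all $|x|\le B$.*

**Corollary 1.** *Let $\theta\in[0,1]^n$, and suppose any two of the numbers $\Delta_e\theta$ are either equal or at least $8B$ apart. Then, with suitable links in $\mathcal F$, the merit vectors $0.9\,\theta$ and $1.1\,\theta$ give the same distribution of the data for every $T$.*

The corollary applies whenever all merits are multiples of $8B$. Hence, for $B\le1/8$, no estimator is consistent uniformly over merits and links. Some merit vectors must be excluded, and we measure them by a sampling distribution.

**Condition 3.** The merits are i.i.d. with an unknown density $\rho$ whose support is an unknown interval $\mathcal I\subset[0,2]$. On $\mathcal I$, the density is $A$-Lipschitz and satisfies $A^{-1}\le\rho\le A$.

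Define the risk

$$
R_n(\hat\theta,\epsilon)=\sup_\rho\ \mathbb E_{\theta}\ \sup_{F\in\mathcal F}\
\mathbb P_{\theta,F}\Big(\max_e|\Delta_e\hat\theta-\Delta_e\theta|>\epsilon\Big).
\tag{2.2}
$$

An estimator is *consistent* if $R_n(\hat\theta,\epsilon)\to0$ for every $\epsilon>0$. The merits are *estimable* if a consistent estimator exists. Thus $\theta$ is treated as a fixed parameter. Outside an exceptional set of merit vectors, which may not depend on the link, the guarantee must hold for all links.

We use three estimators. Let $\psi(x)=\frac{15}{16}(1-x^2)^2\,\mathbb I(|x|\le1)$. Split the opponents of $i$ into $N_i^0$ and $N_i^1$ according to whether $i+j$ is even or odd, and put

$$
m_i=\frac{2}{T|N_i^0|}\sum_{j\in N_i^0}\sum_{t}a_{ijt}\,\psi\Big(\frac{X_{ijt}}B\Big),
\qquad
s_i=\frac{-2}{BT|N_i^1|}\sum_{j\in N_i^1}\sum_{t}a_{ijt}\,\psi'\Big(\frac{X_{ijt}}B\Big).
$$

These estimate a weighted winning rate and its derivative with respect to the merit.

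For a quadruple $q=(i,j,k,l)$ and a shift $|h|\le3B/4$, put

$$
W_q(h)=\frac4T\sum_t\Big\{a_{ijt}\,\mathbb I\big(|X_{ijt}|\le\tfrac B4\big)-a_{klt}\,\mathbb I\big(|X_{klt}-h|\le\tfrac B4\big)\Big\}.
$$

Given $\theta$, its mean is the average of $F(\theta_i-\theta_j+x)-F(\theta_k-\theta_l+h+x)$ over $|x|\le B/4$. Hence

$$
\operatorname{sgn}(L_q\theta-h)\ \mathbb E_{\theta,F}W_q(h)\ \ge\ |L_q\theta-h|/A .
\tag{2.3}
$$

The first two estimators sort the items by $m_i$ and divide them into $J$ consecutive blocks whose sizes differ by at most one. They estimate the spread of the merits in block $r$ by a number $\hat D_r$, and set $\hat\theta_i=\hat D_1+\dots+\hat D_r$ for $i$ in block $r$. A ratio with zero denominator is set to zero.

**Slope estimator.** Here $\hat D_r$ is the range of $m_i$ over block $r$, divided by the average of $s_i$ over that block.

**Counting estimator.** Let $\hat N_r$ be the number of quadruples within block $r$ for which $W_q(-B/2)>0>W_q(B/2)$. Set

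$$
\hat D_r=\frac{2B(n/J)^4}{3\hat N_r}.
$$

**Testing estimator.** Put

$$
\tau=B/\lambda,\qquad \Gamma=(\tau/32)\mathbb Z\cap[0,2],\qquad N=\lceil n^4B/\lambda^5\rceil .
$$

Call $u,u'\in\Gamma^n$ *separated* if there are $N$ quadruples $q=(i,j,k,l)$ and shifts $|h_q|\le3B/4$ such that:

- the $2N$ sets $\{i,j\}$, $\{k,l\}$ are all different;
- for each $q$, the numbers $L_qu-h_q$ and $L_qu'-h_q$ have opposite signs and absolute values at least $\tau/4$.

For each separated $\{u,u'\}$, fix one such system in advance. Say that $u$ *beats* $u'$ if

$$
\sum_q\operatorname{sgn}(L_qu-h_q)\,W_q(h_q)>0 .
$$

The estimator is any unbeaten $u\in\Gamma^n$ satisfying

$$
|u_i-u_j|\le A|m_i-m_j|+n^{-1/4}\quad\text{for all }i,j,
\tag{2.4}
$$

and is zero if there is none.

The first two estimators take time polynomial in the size of the data. The third uses exhaustive search.

## 3 Theoretical Results

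Define

$$
w^*=\min\big(n^{-2},\ n^{-1}T^{-1/3},\ T^{-1/2}\big),
\qquad
B^*=\max\big(n^{-1}T^{-1/2},\ w^*,\ n^{-4}\big).
$$

The width $B^*$ is the one tabulated in the introduction.

**Theorem 1.** *Suppose that Conditions 1–3 hold.*

1. *If $T\le n^2$, the merits are estimable if and only if $nB\sqrt T\to\infty$.*
2. *For arbitrary $T$, they are estimable if $B\ge B^*\log^7n$, and are not estimable if $B\le B^*/\log^7n$.*

This follows from the next two theorems.

**Theorem 2.** *Suppose that Conditions 1–3 hold, and let $J\to\infty$ sufficiently slowly.*

1. *The slope estimator is consistent if $nB\sqrt T\to\infty$ and $n^2B\to\infty$.*
2. *The counting estimator is consistent if $B\to0$, $n^4B\to\infty$ and $TB^2/\log n\to\infty$.*
3. *The testing estimator is consistent if $n^{-3}\log^7n\le B\le n^{-2}\log n$ and $n^3TB^3\ge\log^9n$.*

**Theorem 3.** *Under Conditions 1–3, the merits are not estimable in any of the following cases:*

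1. *$nB\sqrt T$ does not tend to infinity;*
2. *$n^4B\to0$;*
3. *$B\le w^*/\log^6n$.*

*In cases 2 and 3, every estimator has $\liminf R_n(\hat\theta,0.09)\ge1/2$. This holds even if $\rho$ is known to be uniform on either $[0,0.9]$ or $[0,1.1]$.*

The regimes have the following informal explanation. The information about the average slope inside the windows is of order $n^2TB^2$. When $n^2B$ is large, the windows cover the range of the index evenly, so these slopes determine the scale.

When $n^2B$ is small, the link can have one slope inside the windows and another between them. The scale is then carried by overlapping windows. There are about $n^4B$ overlaps, which explains the floor $n^{-4}$, and their total information is of order $n^4TB^3$.

Part 3 of Theorem 3 shows that a large total is not enough. The data must also locate individual merits to accuracy about $B$. An item takes part in about $n^3B$ overlaps, so this needs $TB^2\max(n^3B,1)$ to be large.

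The order of the operations in (2.2) matters. If the link is instead fixed before the merits are drawn, then $nB\sqrt T\to\infty$ is necessary and sufficient for every $T$; see the end of Section S.4. The last four regimes are therefore the cost of a guarantee over all links at the merits actually present.

## 4 Numerical illustration

Take $B=n^{-\alpha}$. Theorem 1 gives the following numbers of comparisons per pair, up to factors $n^{o(1)}$. The entries come from the theorem; no simulation is involved.

| Width exponent | Required $T$ | Estimator |
|---|---|---|
| $0\le\alpha\le1$ | $1$ | slope |
| $1\le\alpha<2$ | $n^{2\alpha-2}$ | slope |
| $2<\alpha<3$ | $n^{3\alpha-3}$ | testing |
| $3\le\alpha<4$ | $n^{2\alpha}$ | counting |
| $\alpha>4$ | no $T$ suffices | none |

The exponent of $T$ jumps from $2$ to $3$ at $\alpha=2$. For example, $T=n^2$ suffices when $B=n^{-2}\log n$, whereas $T=n^3$ does not suffice when $B=n^{-2}/\log^6n$.

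## 5 Summary

Under Conditions 1–3, large support is far from necessary for consistent estimation of the merits. With a fixed number of comparisons per pair, any width of larger order than $1/n$ suffices, and this cannot be improved. Replication lowers the critical width through five regimes to $n^{-4}$.

The results concern consistency of the merits. They do not give limiting distributions or estimators of further regression coefficients. We have not optimized the logarithmic factors, and we do not know whether the width $n^{-1}T^{-1/3}$ can be attained in polynomial time.

## Supplementary Material

An event $E$, which may depend on $F$, holds *with high probability* if $\sup_\rho\mathbb E_\theta\sup_F\mathbb P_{\theta,F}(E^c)\to0$. The symbol $o_p(1)$ is used in the same uniform sense. We take $n$ large throughout.

### S.1 Proofs of Lemma 1 and Corollary 1

The distance between the windows of $e$ and $f$ is $(|\Delta_e\vartheta-\Delta_f\vartheta|-2B)_+$. By (2.1), the function equal to $\delta_e$ on the window of $e$ is well defined, odd and $\frac12$-Lipschitz on the union of the windows. Extend it linearly across the gaps and by constants beyond the extreme windows. The extension $\delta$ is still odd and $\frac12$-Lipschitz.

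On $[-3,3]$, put $F(u)=\frac12+\{u+\delta(u)\}/20$. Its slopes lie in $[1/40,3/40]$ and its values lie in $[1/4,3/4]$. Any continuous symmetric extension to a distribution function proves Lemma 1.

For $\kappa\in\{0.9,1.1\}$ we have

$$
\tfrac12(\kappa|s|-2B)\ge0.325\,|s|\qquad\text{whenever }|s|\ge8B.
\tag{S.1}
$$

To prove the corollary, take $\vartheta=\kappa\theta$ and $y_e=\Delta_e\theta$. With $s=\Delta_e\theta-\Delta_f\theta$, we get $|\delta_e-\delta_f|=0.1|s|$, so (2.1) holds. The resulting winning probabilities do not depend on $\kappa$. ∎

### S.2 A counting lemma

**Lemma 2.** *Fix nonzero integers $c_1,\dots,c_d$. With high probability, for every interval $I$, the number of tuples of distinct items with $\sum_jc_j\theta_{i_j}\in I$ is at most $C(n^d|I|+\lambda^d)$. Here $C$ may also depend on the coefficients.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Cover the range of the sum by $O(n^d)$ consecutive intervals of length $h=\lambda^d/n^d$. It suffices to bound the count in each of them by $C\lambda^d$.

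Fix one interval, and let $Y_k$ count its tuples whose largest index is $k$. Then

$$
\mathbb E(Y_k\mid\theta_1,\dots,\theta_{k-1})\le dAn^{d-1}h .
$$

Apply the induction hypothesis to the $d$ sums obtained by omitting one coefficient. On a single event of high probability, $Y_k\le H:=C\lambda^{d-1}$ for all $k$ and all the intervals.

Put $Y_k'=\min(Y_k,H)/H$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives

$$
\mathbb E\exp\Big(\sum_kY_k'\Big)\le\exp(2dAn^dh/H)\le n^{C}.
$$

By Markov's inequality, $\sum_kY_k'\le C'\lambda$ except with probability $n^{-d-1}$. A union bound over the intervals completes the proof. ∎

### S.3 Proof of Theorem 3

If the merits are uniform on $[0,\kappa]$, the range $\max_i\hat\theta_i-\min_i\hat\theta_i$ of a consistent estimator tends to $\kappa$ in probability. By (2.2), this remains true when the link is chosen using the merits and additional randomness. It therefore suffices to construct two such experiments, with different $\kappa$, whose data laws have total variation distance bounded away from one.

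If that distance tends to zero for $\kappa=0.9$ and $\kappa=1.1$, we obtain the last assertion of the theorem. Indeed, the test that compares the estimated range with $1$ then has error probabilities summing to at least $1-o(1)$.

**Case 1.** Pass to a subsequence on which $nB\sqrt T$ is bounded. Let $\theta$ be uniform on $[0,1]^n$ and let $1<\kappa\le2$. Compare merits $\theta$ and link $\frac12+u/20$ with merits $\kappa\theta$ and link $\frac12+u/(20\kappa)$, the formulas applying on $[-3,3]$.

Given $\theta$ and the covariates, the winning probabilities lie in $[1/4,3/4]$ and differ by at most $(\kappa-1)B/20$. The Kullback–Leibler divergence is at most $C(\kappa-1)^2n^2TB^2$. For a fixed $\kappa$ close enough to one, Pinsker's inequality bounds the total variation distance by $1/2$.

**Case 2.** Let $\theta$ be uniform on $[0,1]^n$. For $e\ne f$, the difference $\Delta_e\theta-\Delta_f\theta$ is a nonzero integer linear form in $\theta$. It lies in $[-8B,8B]$ with probability $O(B)$. Hence Corollary 1 applies with probability $1-O(n^4B)$.

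**Case 3.** We build one family of data laws indexed by two latent vectors, $U$ and $V$. Tying $V$ to the merits in two different ways gives valid models with different scales. We then show that both are indistinguishable from the law in which $V$ is independent of $U$.

Put

$$
w=w^*/\lambda^2,\qquad K=\lceil\lambda\rceil,\qquad p=2w/K .
$$

Then

$$
n^2w\to0,\qquad Tw^2(n^3w+\lambda^3)\to0,\qquad B\lambda^2/p\to0 .
\tag{S.2}
$$

*Step 1: coarse and fine parts of the merits.* Let $\beta$ be uniform on $[0,1]^n$. Independently, let $U_1,\dots,U_n$ be i.i.d., each a sum of $K$ independent uniform variables on $[-p/2,p/2]$. Put $\theta=\beta+U$.

Since $|U_i|\le w$, the density of $\theta_i$ equals one on $[w,1-w]$. The law of $\theta$ is thus within $2nw=o(1)$ of the uniform law on $[0,1]^n$ in total variation.

The residue $U_i\bmod p$ is uniform, and

$$
\mathbb E(U_i^d\mid U_i\bmod p)=\mathbb EU_i^d\qquad(0\le d<K).
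\tag{S.3}
$$

To see this, expand $U_i^d$ into monomials in the $K$ summands. Each monomial omits some summand. Given all the other summands, the omitted one makes the residue uniform. So each monomial is independent of the residue.

*Step 2: clusters.* Join pairs $e$ and $f$ when $|\Delta_e\beta-\Delta_f\beta|\le30w$, and call the connected components *clusters*. With probability tending to one:

- (a) all $\beta_i$ lie in $[w,1-w]$, and $|\Delta_e\beta|>30w$ for every $e$;
- (b) every cluster has at most $C\lambda^2$ pairs;
- (c) each item belongs to at most $C(n^3w+\lambda^3)$ pairs that lie in clusters of size greater than one.

Property (a) follows from a union bound and $n^2w\to0$.

For (b), the values $\Delta_e\beta$ in a cluster of size $k$ lie in an interval of length $30kw$. Lemma 2 gives $k\le C(n^2wk+\lambda^2)$, and hence $k\le2C\lambda^2$.

For (c), by symmetry it suffices to count pairs $(i,j)$ joined to some $(k,l)\ne(i,j)$. Property (a) excludes $k=i$, $l=j$ and $(k,l)=(j,i)$. What remains is one of the forms

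$$
\beta_i-\beta_j-\beta_k+\beta_l,\qquad \beta_i-2\beta_j+\beta_l,\qquad 2\beta_i-\beta_j-\beta_k,
$$

with distinct indices and absolute value at most $30w$. For fixed $i$, Lemma 2 with $d=3$ or $d=2$ bounds the number of solutions.

From now on, fix $\beta$ satisfying (a)–(c). By (a), $\Delta_e\beta$ has constant sign on each cluster, and reversal exchanges positive and negative clusters.

*Step 3: a common family of data laws.* Let $V\in(\mathbb R/p\mathbb Z)^n$. For a positive cluster $\mathcal C$, let $\Omega\subset\mathbb R/p\mathbb Z$ be the union of the arcs of radius $8B$ about the points $\Delta_eV$, $e\in\mathcal C$. By (b) and (S.2), $|\Omega|\le p/2$.

Let $\Psi_{\mathcal C,V}$ vanish at zero and have derivative $1$ on $\Omega$ and $-|\Omega|/(p-|\Omega|)$ elsewhere. This derivative integrates to zero. So $\Psi_{\mathcal C,V}$ is a well-defined $1$-Lipschitz function on the circle, bounded by $p/2\le w$.

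For $e\in\mathcal C$, define

$$
y_e(U,V)=\Delta_e\beta+\Big(\Delta_eU-\frac1{|\mathcal C|}\sum_{f\in\mathcal C}\Delta_fU\Big)+0.1\,\Psi_{\mathcal C,V}(\Delta_eV),
\tag{S.4}
$$

and set $y_{\bar e}=-y_e$. Note that $|y_e-\Delta_e\theta|\le2.1w$. Let $Q_{U,V}$ be the law of the data when pair $e$ has winning probability $\frac12+(y_e+x)/20$ at covariate value $x$. These probabilities lie in $[1/4,3/4]$.

*Step 4: two valid models.* Choose a sign, and set

$$
V=\pm\theta\bmod p,\qquad \kappa=1\pm0.1 .
$$

We verify (2.1) for $\vartheta=\kappa\theta$. Write $s=\Delta_e\theta-\Delta_f\theta$. If $e$ and $f$ lie in the same positive cluster, then

$$
\delta_e-\delta_f=0.1\big\{\mp s+\Psi_{\mathcal C,V}(\pm\Delta_e\theta)-\Psi_{\mathcal C,V}(\pm\Delta_f\theta)\big\}.
$$

When $|s|\le8B$, this is zero, because $\Psi_{\mathcal C,V}$ has slope one between the two arguments. When $|s|>8B$, its absolute value is at most $0.2|s|$, and (S.1) applies. Negative clusters follow by reversal.

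If $e$ and $f$ lie in different clusters, then $|s|\ge26w>8B$, and

$$
|\delta_e-\delta_f|\le0.1|s|+4.2w\le0.3|s| .
$$

Again (S.1) applies. By Lemma 1, $Q_{U,V}$ is exactly the law of model (1.1) with merits $\kappa\theta$ and a link in $\mathcal F$.

*Step 5: the two models are indistinguishable.* Let $Q^\pm$ be the average of $Q_{U,V}$ over $U$ when $V=\pm\theta\bmod p$. Let $Q^0$ be its average when $V$ is uniform and independent of $U$. We pass from $Q^\pm$ to $Q^0$ by replacing the coordinates $V_i$, one at a time, with independent uniform variables.

Consider the replacement of $V_i$. Condition on the covariates and on $(U_j,V_j)$ for all $j\ne i$. The variable $V_i$ is uniform both before and after the replacement, so we may also condition on its value. The two resulting laws of $U_i$ are supported on $[-w,w]$. By (S.3), their moments agree below order $K$.

Represent each comparison by its pair $e$ in a positive cluster. With $V$ fixed, (S.4) is affine in $U_i$. Hence at $U_i=u$ the winning probabilities have the form $\pi_{et}+c_eu/20$, with $\pi_{et}\in[1/4,3/4]$.

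Within a cluster, the vector $(c_e)$ is obtained by centering the coefficients of $U_i$ in $\Delta_eU$. Centering cannot increase a sum of squares, and it gives zero on a cluster of size one. Property (c) therefore yields

$$
\sum_ec_e^2\le C(n^3w+\lambda^3).
$$

The likelihood ratio of the outcomes at $u$, relative to $u=0$, is

$$
\prod_{e,t}(1+u\zeta_{et})=\sum_{d\ge0}u^dS_d,
\qquad
\zeta_{et}=\frac{c_e(a_{et}-\pi_{et})}{20\,\pi_{et}(1-\pi_{et})},
$$

where $S_d$ is the $d$th elementary symmetric polynomial in the $\zeta_{et}$. At $u=0$, the $\zeta_{et}$ are independent and centered. So the $S_d$ are orthogonal, and

$$
\mathbb ES_d^2\le\frac{\sigma^{2d}}{d!},\qquad
\sigma^2:=\sum_{e,t}\mathbb E\zeta_{et}^2\le CT(n^3w+\lambda^3).
$$

By (S.2), $w^2\sigma^2\le1$.

Average the likelihood ratio under each of the two laws of $U_i$. The terms with $d<K$ agree. The difference of the two averages thus has squared $L^2$ norm at most

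$$
4\sum_{d\ge K}\frac{(w^2\sigma^2)^d}{d!}\le\frac8{K!}.
$$

Each replacement changes the data law by at most $(2/K!)^{1/2}$ in total variation. Since $Q^0$ does not depend on the sign,

$$
\mathrm{TV}(Q^+,Q^-)\le2n\,(2/K!)^{1/2}\to0 .
$$

The bound is uniform over $\beta$ satisfying (a)–(c). Averaging over $\beta$ and using Steps 1 and 4 completes the proof. ∎

### S.4 Proof of Theorem 2, parts 1 and 2

Put

$$
F_B(u)=\int F(u+Bx)\psi(x)\,dx,\qquad M(u)=\int F_B(u-z)\rho(z)\,dz .
$$

On $[0,2]$ we have $A^{-1}\le M'\le A$. Since $\rho$ has bounded variation on $\mathbb R$,

$$
|M'(u)-M'(u')|\le A\,\|\rho(u-\cdot)-\rho(u'-\cdot)\|_1\le C|u-u'| .
$$

Given $\theta$, the mean of $m_i$ is the average of $F_B(\theta_i-\theta_j)$ over $j\in N_i^0$. By integration by parts, the mean of $s_i$ is the average of $F_B'(\theta_i-\theta_j)$ over $j\in N_i^1$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality separately to the items with even and odd labels. With high probability, both empirical distribution functions are within $\sqrt{\lambda/n}$ of the true one. Since $F_B$ is monotone and bounded, this controls the means of the $m_i$ for all links at once. Hoeffding's inequality then gives, with high probability,

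$$
\max_i|m_i-M(\theta_i)|\le n^{-1/3}.
\tag{S.5}
$$

Fix $J$, and split $\mathcal I$ into consecutive intervals $I_r=[z_{r-1},z_r]$ of probability $1/J$. Their lengths lie between $1/(AJ)$ and $A/J$. By (S.5), sorting by $m_i$ orders correctly any two merits that differ by more than $2An^{-1/3}$. Hence, with high probability,

$$
\{i:\theta_i\in I_r^-\}\ \subset\ \text{block }r\ \subset\ \{i:\theta_i\in I_r^+\},
\tag{S.6}
$$

where $I_r^\pm$ is $I_r$ enlarged or shrunk by $Cn^{-1/3}$ at each end, within $\mathcal I$.

It suffices to prove

$$
\hat D_r=|I_r|\{1+O(1/J)\}+o_p(1).
\tag{S.7}
$$

Summing (S.7) over blocks bounds the loss in (2.2) by $C/J+o_p(1)$. Since this holds for each large fixed $J$, uniformly in the sense of (2.2), a diagonal choice of $J\to\infty$ gives consistency.

**Part 1.** By (S.5) and (S.6), the numerator of $\hat D_r$ is $M(z_r)-M(z_{r-1})+o_p(1)$.

For the denominator, condition on $\theta$ and the comparisons with $i+j$ even. This fixes the blocks. The denominator is then a sum of $O(n^2T/J)$ independent terms, one per comparison, each of size $O(J/(n^2TB))$. Its conditional variance is at most $CJ/(n^2TB^2)\to0$.

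Since $F_B'$ is bounded, (S.6) shows that its conditional mean is $J\int F'H_r+o_p(1)$, where

$$
H_r(u)=\frac1n\sum_i\frac{\mathbb I(\theta_i\in I_r)}{|N_i^1|}\sum_{j\in N_i^1}\frac1B\,\psi\Big(\frac{u-\theta_i+\theta_j}B\Big).
$$

This function does not involve $F$ and is supported on $[-3,3]$. Apart from their weights of order $n^{-2}$, two summands have covariance $O(1)$ if they share one index, and $O(1/B)$ if they share both. Thus

$$
\mathbb E\|H_r-\mathbb EH_r\|_1\le C\{n^{-1}+(n^2B)^{-1}\}^{1/2}\to0 .
\tag{S.8}
$$

Now $|F'|\le A$ on $[-3,3]$ and $\int F'\,\mathbb EH_r=\int_{I_r}M'\rho$. So, uniformly in $F$, the denominator equals

$$
J\int_{I_r}M'\rho+o_p(1)=M'(z_r)+O(1/J)+o_p(1).
$$

This proves (S.7).

**Part 2.** Since $TB^2/\lambda\to\infty$, Hoeffding's inequality gives a sequence $\epsilon_n\to0$ such that, with high probability, every $W_q(\pm B/2)$ is at distance less than $\epsilon_nB/(2A)$ from its mean.

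Let $Y^\pm$ count the quadruples with all merits in $I_r^\pm$ and $|L_q\theta|\le(1\pm\epsilon_n)B/2$. By (2.3) and (S.6), $Y^-\le\hat N_r\le Y^+$.

For $x$ uniform on $[0,1]^4$, the density of $Lx$ is continuous and equals $2/3$ at zero. On $I_r^\pm$ we have $\rho=\{1+O(1/J)\}/(J|I_r|)$. Since $B\to0$,

$$
\mathbb EY^\pm=\{1+O(1/J)+o(1)\}\,\frac{2B(n/J)^4}{3|I_r|}.
$$

If two quadruples have different index sets, each has an index absent from the other. They are then both counted with probability $O(B^2)$. Disjoint quadruples are independent, so

$$
\operatorname{Var}Y^\pm\le C(n^4B+n^7B^2)=o\big((n^4B)^2\big).
$$

Chebyshev's inequality proves (S.7). ∎

Finally, suppose that the link is fixed before the merits are drawn. Then $\int F'H_r$ is a weighted average of bounded functions of two merits and has variance $O(1/n)$. This replaces (S.8), so the condition $n^2B\to\infty$ is not needed. Case 1 of Theorem 3 uses fixed links. Together these prove the claim at the end of Section 3.

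### S.5 Stability of the overlap relations

Call a quadruple *near* if $|L_q\theta|\le B/2$. Recall that $\tau=B/\lambda$.

**Proposition 1.** *Suppose that $\lambda^7n^{-3}\le B\le\lambda n^{-2}$, and fix $\epsilon>0$. With high probability, the following holds for every $v\in(\Gamma-\Gamma)^n$. If at most $n^4B/\lambda^2$ near quadruples have $|L_qv|>\tau$, then all but $\epsilon n$ coordinates of $v$ are within $\epsilon$ of one constant.*

We need a lower-tail bound and a continuous version of the proposition.

**Lemma 3.** *Let $n^3B\ge1$, and let $D\subset\{x\in\mathcal I^4:|Lx|\le B\}$ have measure at least $\gamma B$. Among $n'\ge n/2$ independent draws from $\rho$, at least $c\gamma n^4B$ quadruples fall in $D$, except with probability $2e^{-c\gamma n}$.*

*Proof.* Let $\Pi$ be a Poisson process with intensity $\mu(dx)=(n/4)\rho(x)\,dx$. We use two standard facts (Last and Penrose, 2018, Chapters 4 and 20). The Mecke formula states that, for measurable $g\ge0$,

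$$
\mathbb E\sum_xg(x,\Pi)=\int\mathbb E\,g(x,\Pi\cup x)\,\mu^4(dx),
$$

where the sum is over ordered quadruples of distinct points of $\Pi$. The Harris inequality states that two bounded decreasing functions of $\Pi$ have nonnegative covariance.

Let $Y$ count the quadruples of $\Pi$ in $D$. Then $\mathbb EY=\mu^4(D)\ge c\gamma n^4B$. Adding the four points of $x$ increases $Y$ by a variable $Y_x$ that is increasing in $\Pi$. Uniformly in $x$,

$$
\mathbb EY_x\le24+C(nB+n^2B+n^3B)\le H:=C'n^3B .
$$

Put $\phi(s)=\mathbb Ee^{-sY}$. The two facts and Jensen's inequality give

$$
-\phi'(s)=\int_D\mathbb E\,e^{-s(Y+Y_x)}\,\mu^4(dx)\ \ge\ \phi(s)\,e^{-sH}\,\mathbb EY .
$$

Therefore $\log\phi(1/H)\le-(1-e^{-1})\mathbb EY/H$. By Markov's inequality,

$$
\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/(8H)}\le e^{-c\gamma n}.
$$

The count increases with the number of points, and $\mathbb P(|\Pi|\le n')\ge1/2$. The corresponding probability for $n'$ draws is thus at most twice as large. ∎

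For a function $\varphi$, write $L\varphi(x)=\varphi(x_1)-\varphi(x_2)-\varphi(x_3)+\varphi(x_4)$.

**Lemma 4.** *Let $\varphi:[0,1]\to\mathbb R$ be measurable, $0<b\le1/4$, $0<\gamma\le10^{-4}$ and $\xi>0$. Suppose that*

$$
\big|\{x\in[0,1]^4:|Lx|\le b,\ |L\varphi(x)|>\xi\}\big|\le\gamma b .
$$

*Then $\varphi$ is within $80\xi/b$ of a constant outside a set of measure at most $64\sqrt\gamma$.*

*Proof.* Put $\omega=4\sqrt\gamma<1/24$. Divide the unit square into at most $3/b$ strips

$$
\Sigma_j=\{(x,y):jb\le x-y<(j+1)b\}.
$$

Two points of one strip form a quadruple with $|Lx|\le b$. Let $\gamma_j$ be the measure of the quadruples in $\Sigma_j\times\Sigma_j$ with $|L\varphi|>\xi$. Then $\sum_j\gamma_j\le\gamma b$.

The strips of area below $\sqrt\gamma\,b$ have total area at most $3\sqrt\gamma$. For each other strip, Fubini's theorem gives a number $d_j$ such that

$$
|\varphi(x)-\varphi(y)-d_j|\le\xi
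\tag{S.9}
$$

on $\Sigma_j$, outside a set of area at most $\gamma_j/(\sqrt\gamma\,b)$. So (S.9) holds on the square outside a set of area at most $\omega$.

Write $\partial_h\varphi(x)=\varphi(x+h)-\varphi(x)$, and let $0\le h\le1/2$. The points $(x,y)$ and $(x+h,y+h)$ lie in the same strip. Hence $|\partial_h\varphi(x)-\partial_h\varphi(y)|\le2\xi$ on $[0,1-h]^2$, outside area $2\omega$. Fixing a suitable $y$, we obtain a number $g(h)$ with

$$
|\partial_h\varphi-g(h)|\le2\xi\quad\text{on }[0,1-h],\text{ outside measure }4\omega .
\tag{S.10}
$$

For $h\le1/4$, use the identity $\partial_{2h}\varphi(x)=\partial_h\varphi(x)+\partial_h\varphi(x+h)$. Since $12\omega<1/2$, some $x$ satisfies all three instances of (S.10). Thus

$$
|g(2h)|+6\xi\le2\{|g(h)|+6\xi\}.
\tag{S.11}
$$

For $h\le b/4$, the points $(x,y)$ and $(x+h,y)$ share a strip on a set of area at least $(1-h)(3/4-b/2)>1/2$. Since $6\omega<1/2$, some such $(x,y)$ satisfies (S.9) at both points and (S.10) at $x$. Hence $|g(h)|\le4\xi$.

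Any $h\le1/2$ can be reduced to at most $b/4$ by $k$ halvings, with $2^k\le4/b$. Iterating (S.11) gives $|g(h)|+6\xi\le40\xi/b$. So $|\partial_h\varphi|\le40\xi/b$ outside measure $4\omega$.

Splitting a step in two, we get $|\partial_h\varphi|\le80\xi/b$ outside measure $8\omega$ for every $h\le1$. Integration over $h$ shows that $|\varphi(x)-\varphi(y)|\le80\xi/b$ outside area $16\omega$. Fixing a suitable $y$ finishes the proof. ∎

**Proof of Proposition 1.**

*Step 1: a small family of functions.* Put $\nu=\lceil(\lambda/B)^{1/3}\rceil$. Then $n^{2/3}\le\nu\le2n/\lambda^2$, and $\nu^3B$ is of order $\lambda$. Say that a triple $(j,k,l)$ of distinct items *covers* $x$ if $|x-\theta_j-\theta_k+\theta_l|\le B/2$.

Take a set $S$ of $\nu$ items and values $v_S\in(\Gamma-\Gamma)^S$. Define $\varphi(x)=v_j+v_k-v_l$, using the lexicographically first triple in $S$ that covers $x$. Put $\varphi(x)=0$ if there is none. This function depends on the merits only through $\theta_S$. The number of choices of $(S,v_S)$ is at most $e^{C\nu\lambda}=e^{o(n)}$.

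*Step 2: an alternative for each function.* Fix a small $\gamma>0$. With high probability, each of these functions satisfies at least one of the following:

- (I) at least $c\gamma n^4B$ near quadruples have $|L\varphi(\theta_i,\theta_j,\theta_k,\theta_l)|>5\tau$;
- (II) all but $C\sqrt\gamma\,n+\nu$ of the values $\varphi(\theta_i)$ are within $C/\lambda$ of one constant.

To prove this, fix $(S,v_S)$, condition on $\theta_S$, and put

$$
D=\{x\in\mathcal I^4:|Lx|\le B/2,\ |L\varphi(x)|>5\tau\}.
$$

If $|D|\ge\gamma B$, Lemma 3 applied to the items outside $S$ gives (I). Otherwise, rescale $\mathcal I$, whose length is between $1/A$ and $2$, and apply Lemma 4. It shows that $\varphi$ is within $C/\lambda$ of a constant outside measure $C\sqrt\gamma$. Hoeffding's inequality then gives (II).

In either case the failure probability is at most $2e^{-c\gamma n}$. A union bound over the $e^{o(n)}$ choices proves the claim.

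*Step 3: two further properties of the merits.* By Lemma 2, with high probability each item lies in at most $Cn^3B$ near quadruples.

Next, the density of $\theta_1+\theta_2-\theta_3$ is at least $c$ within distance $c$ of $\mathcal I$. For fixed $S$ and $x\in\mathcal I$, the number of triples in $S$ covering $x$ therefore has mean at least $c\lambda$. Its variance is at most $C(\nu^3B+\nu^5B^2)\le C\lambda$. So $x$ is uncovered with probability at most $C/\lambda$.

Now choose $S$ uniformly among the sets of size $\nu$, and let $\mathbb E_S$ average over this choice. By Markov's inequality, with high probability the merits satisfy

$$
\mathbb E_S\big|\{i\notin S:\text{no triple in }S\text{ covers }\theta_i\}\big|\le n/\sqrt\lambda .
\tag{S.12}
$$

*Step 4: approximation of an arbitrary $v$.* Fix merits with the properties in Steps 2 and 3, and let $v$ satisfy the hypothesis of the proposition. Consider the near quadruples with $|L_qv|>\tau$ whose last three items lie in $S$. Their expected number under $\mathbb E_S$ is at most

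$$
(\nu/n)^3\,n^4B/\lambda^2\le Cn/\lambda .
$$

Together with (S.12), this gives a set $S$ for which the number of these quadruples plus the number of uncovered items outside $S$ is at most $2n/\sqrt\lambda$.

The function $\varphi$ built from $(S,v_S)$ then satisfies $|\varphi(\theta_i)-v_i|\le\tau$ for all but $\nu+2n/\sqrt\lambda=o(n)$ items. A near quadruple with $|L\varphi|>5\tau$ must either contain one of those items or have $|L_qv|>\tau$. The number of such quadruples is at most

$$
o(n)\cdot Cn^3B+n^4B/\lambda^2=o(n^4B).
$$

So (I) fails and (II) holds. Thus all but $C\sqrt\gamma\,n+o(n)$ coordinates of $v$ are within $C/\lambda+\tau$ of a constant. Taking $\gamma$ small in terms of $\epsilon$ completes the proof. ∎

### S.6 Proof of Theorem 2, part 3

Round each $\theta_i$ down to a point $u_i^*\in\Gamma$. Then $|L_q(u^*-\theta)|\le\tau/8$ for every $q$. By (S.5), $u^*$ satisfies (2.4) with high probability.

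Condition on $\theta$, and let $u$ be separated from $u^*$. By (2.3), the test statistic, signed in favor of $u^*$, has mean at least $N\tau/(8A)$. It is a sum of $2NT$ independent terms bounded by $4/T$. Hoeffding's inequality gives

$$
\mathbb P_{\theta,F}(u^*\text{ does not beat }u)\le e^{-cNT\tau^2}\le e^{-cn\lambda^2},
$$

because $NT\tau^2\ge n\cdot n^3TB^3/\lambda^7$. There are at most $e^{Cn\lambda}$ grid vectors. With high probability, $u^*$ therefore beats every vector separated from it. On this event, $u^*$ is an eligible choice, and the chosen $\hat\theta$ is not separated from $u^*$.

Put $v=\hat\theta-u^*$. Suppose that more than $n^4B/\lambda^2$ near quadruples have $|L_qv|>\tau$. By Lemma 2 and $n^2B\le\lambda$, each set $\{i,j\}$ occurs as the first or second pair of at most $C\lambda^2$ near quadruples. A greedy selection yields at least $cn^4B/\lambda^4\ge N$ of them with no set repeated.

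For each selected quadruple, take

$$
h_q=L_qu^*+\operatorname{sgn}(L_qv)\,\tau/2 .
$$

Then $|h_q|\le B/2+5\tau/8\le3B/4$. The numbers $L_qu^*-h_q$ and $L_q\hat\theta-h_q$ have opposite signs and absolute values at least $\tau/2$. So $\hat\theta$ and $u^*$ are separated, a contradiction.

Fix a small $\epsilon>0$. Proposition 1 now shows that $v_j$ is within $\epsilon$ of one constant for all but $\epsilon n$ items $j$. By the lower bound on $\rho$ and the Dvoretzky–Kiefer–Wolfowitz inequality, every item $i$ has such an item $j$ with $|\theta_i-\theta_j|\le2A\epsilon$.

Equations (2.4) and (S.5) then give $|\hat\theta_i-\hat\theta_j|\le C\epsilon$, and hence $|v_i-v_j|\le C\epsilon$. Thus the loss is at most $C\epsilon$ with high probability. ∎

### S.7 Proof of Theorem 1

If $T\le n^2$, then $nB\sqrt T\to\infty$ implies $n^2B\to\infty$. The first assertion follows from part 1 of Theorems 2 and 3.

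Suppose that $B\ge\lambda^7B^*$. Each $n$ falls into one of three cases, and we use the corresponding estimator.

- If $B>\lambda n^{-2}$, part 1 of Theorem 2 applies, since $B^*\ge n^{-1}T^{-1/2}$.
- If $B\le\lambda n^{-2}$ and $T\le n^6$, then $B^*<n^{-2}$, which forces $T>n^3$. Thus $B^*=n^{-1}T^{-1/3}\ge n^{-3}$, and part 3 applies.
- If $B\le\lambda n^{-2}$ and $T>n^6$, then $B^*=\max(T^{-1/2},n^{-4})$, and part 2 applies.

Finally, suppose that $B\le B^*/\lambda^7$. Pass to a subsequence on which the same term attains the maximum defining $B^*$. The corresponding case of Theorem 3 applies along that subsequence. ∎
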